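\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{pblm}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\RMSE}{\mathrm{RMSE}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof of the Estimation--Regret Trade-Off\\ for Learning Peer Influence Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform can learn how strongly its users influence one another by choosing which recommendations to pass on, but testing weak ties costs it adoptions. Faruk, Shahverdikondori, and Zheleva model this as a linear contextual bandit and identify its Pareto frontier: regret $T^{2\beta}$ against estimation error $T^{-\beta}$, for $\frac14\le\beta\le\frac12$. In this work, we give short, self-contained proofs of both halves of this result. The lower bound follows from the identity $(1+x)(1-x)=1-x^2$, with no divergences or hypothesis tests. The two guarantees for their algorithm follow from one bound on the sum of squared uncertainties, and hold for every horizon and every threshold constant. As printed, the original lower bound overlooks policies that have the true parameter built in. We prove it for the worst-case error that defines the frontier, and we also give a valid single-instance version.
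\end{abstract}

\section{Introduction}

A peer influence probability is the chance that a user acts after seeing the action of a neighbor. A platform can measure these probabilities by intervening on a few edges of its network in each round. Interventions on strong edges bring the most adoptions, while an accurate picture of the network also requires interventions on weak edges.

Faruk, Shahverdikondori, and Zheleva~\cite{fsz} quantify this conflict when the probabilities are linear in the edge features. Their main result has two halves. The lower bound \cite[Theorem~4.2]{fsz} says that regret $\bO(T^{2\beta})$ forces a root mean squared error (RMSE) of $\Omega(T^{-\beta})$. The achievability theorem \cite[Theorem~5.1]{fsz} says that their algorithm, InfluenceCB, attains both rates up to logarithms.

Their proof of achievability bounds the uncertainty of each arm by its play count, counts exploration rounds arm by arm, and controls the final uncertainty by contradiction for large $T$. It also imports the self-normalized inequality of~\cite{aps} and the regret theorem for CombLinUCB~\cite{wen}. Their proof of the lower bound applies an estimation bound at a single parameter value, where a constant estimator defeats it. The statement itself needs a correction for the same reason (Remark~\ref{rem:literal}). The standard rigorous route to such bounds uses a reduction to testing, the chain rule for Kullback--Leibler (KL) divergence, and Pinsker's inequality.

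In this paper, we prove both halves directly. Apart from elementary linear algebra and probability, we quote only Hoeffding's lemma~\cite{hoeffding}: if $r$ is a Bernoulli variable, then $\EE e^{s(r-\EE r)}\le e^{s^2/8}$ for all real $s$.

\medskip\noindent\textbf{Key idea and highlights.} Our contributions are as follows.
\begin{itemize}
\item We prove the lower bound by moving the mean of the weak arms both up and down. Whatever data are observed, one of the two moves nearly preserves the likelihood. The comparison holds for each outcome separately, so adaptive sampling needs no special treatment.
\item We prove achievability by noting that, in every round, the largest uncertainty is either below the threshold or attained by a played arm. Both rates then follow from the potential bound that the analysis of CombLinUCB needs in any case. The play counts and the contradiction argument disappear, and one rank-one update replaces the self-normalized inequality.
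\item The shorter argument proves more. It has no dependence on the number $M$ of edges, and it extends to random action pools. It also covers every threshold constant $C>0$ at $\beta=\frac12$, where the argument in~\cite{fsz} needs $C>2\sqrt M$.
\end{itemize}

\section{Related Work}

Erraqabi et al.~\cite{erraqabi} study rewards and estimation errors jointly, and Simchi-Levi and Wang~\cite{slw} establish the inverse-square-root law between error and regret. There are versions for network interference~\cite{zw}, combinatorial bandits~\cite{xie}, confidence intervals~\cite{mcw}, and regularized regret~\cite{wz}. The closest lower-bound proofs are those of Ma, Cai, and Wei \cite[Theorem~1]{mcw} and Wang and Zhang \cite[Theorem~4.1]{wz}. Like them, we perturb rarely played arms by about the inverse square root of their expected number of plays. They work with Gaussian rewards and apply the KL chain rule, Pinsker's inequality, and a two-point inequality. In contrast, we compare the Bernoulli likelihoods directly.

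Bounding a sum of risks outcome by outcome goes back to Le Cam~\cite{lecam73}, and Merhav~\cite{merhav} does so with three equally spaced parameters. Mannor and Tsitsiklis~\cite{mt} pair the factors $1+x$ and $1-x$ in a bandit likelihood ratio and control the unpaired factors with a maximal inequality. We avoid that step by letting the sign of the perturbation depend on the outcome. Our single-instance statement adapts Le Cam's principle that superefficiency is confined to a null set~\cite{lecam53}.

The tools in our upper bound are known, and our contribution there is the way they are combined. The potential bound and the optimism argument come from~\cite{dhk,aps,wen}. The potential has been used to count rounds of high uncertainty in selective sampling~\cite{cgo} and linear bandits~\cite{gales}, and to bound the final uncertainty of maximum-variance sampling~\cite{vakili}. One-step recursions for the least-squares error appear in Lai and Wei~\cite{laiwei} and in Dani, Hayes, and Kakade~\cite{dhk}. The latter apply Freedman's inequality to the recursion, whereas we exponentiate it. Chen et al.~\cite{chen} give a related derivation of self-normalized bounds from an exponential supermartingale.

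\section{Problem Description}

We use the fixed-action model in which the theorems of~\cite{fsz} are stated. Each of $M$ edges is an arm with a context vector in $\mathbb{R}^d$, and these vectors $\A=\{X_1,\dots,X_M\}$ span $\mathbb{R}^d$. Different edges may share a context. The influence probability of an arm $X$ is $X^\top\theta^*\in[0,1]$, where $\theta^*$ is unknown. We write $\mathcal{E}$ for the class of instances $(\A,\theta^*)$ with $\|X\|_2\le c$ for all $X\in\A$ and $\|\theta^*\|_2\le c'$.

In round $t$, the agent selects a set $\mathbf{X}_t=\{X_{t,1},\dots,X_{t,k}\}$ of $k$ arms. Given the past and this selection, the observed rewards $r_{t,i}$ are independent Bernoulli variables with means $X_{t,i}^\top\theta^*$. For each horizon $T$, a policy $\pi$ specifies a selection rule and a final estimate $\hat\theta_T$. Both may be randomized.

\medskip\noindent\textbf{Regret.} With $\mathbf{X}^*$ a set of $k$ arms of largest mean,
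\[
\Reg_T(\pi,\A,\theta^*)=\EE\sum_{t=1}^T\Big(\sum_{X\in\mathbf{X}^*}X^\top\theta^*-\sum_{X\in\mathbf{X}_t}X^\top\theta^*\Big).
\]
Each round contributes between $0$ and $k$.

\medskip\noindent\textbf{RMSE.} The estimation error is averaged over all edges:
\[
\RMSE_T(\pi,\A,\theta^*)=\EE\|\hat\theta_T-\theta^*\|_\A,
\qquad \|v\|_\A^2=\frac1M\sum_{X\in\A}(X^\top v)^2 .
\]
As in \cite[Section~3]{fsz}, policies are compared through $\Reg_T(\pi)$ and $\RMSE_T(\pi)$, the suprema of these two quantities over $\mathcal{E}$. The notation $\tO$ hides logarithms and factors independent of $T$.

\begin{pblm}
Determine the Pareto frontier of the rates in $T$ of $(\Reg_T(\pi),\RMSE_T(\pi))$.
\end{pblm}

\section{Estimation-Regret Trade-Off}

In this section, we state the lower bound and compare it with the printed original. Let $M>k$ and $2\le d\le M$. We use the action set $\A_0$ of~\cite{fsz}. Its first $k$ arms begin with the coordinates $(1,0)$, and the other $M-k$ arms, which we call \emph{weak}, begin with $(0,1)$. The remaining coordinates are arbitrary, subject to spanning. Put
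\[
\theta_p=\big(\tfrac34,p,0,\dots,0\big),\qquad \kappa=\sqrt{(M-k)/M},
\]
so that weak arms have mean $p$ and $\|\theta_p-\theta_q\|_{\A_0}=\kappa|p-q|$. The hard instance of~\cite{fsz} is $p=\frac14$. We take $c$ and $c'$ large enough that $(\A_0,\theta_p)\in\mathcal{E}$ for $0\le p\le\frac12$.

\begin{theorem}[RMSE--Regret Trade-Off]\label{thm:lower}
For any policy $\pi$ and horizon $T$, let $R=\Reg_T(\pi,\A_0,\theta_{1/4})$ and $\delta=1/(8\sqrt{1+R})$. Then
\[
\RMSE_T(\pi)\;\ge\;\max_{q\in\{\frac14-\delta,\,\frac14,\,\frac14+\delta\}}\RMSE_T(\pi,\A_0,\theta_q)\;\ge\;\frac{\kappa}{48\sqrt{1+R}} .
\]
In particular, for any $\beta\ge0$, regret $\bO(T^{2\beta})$ on the one instance $(\A_0,\theta_{1/4})$ implies $\RMSE_T(\pi)\in\Omega(T^{-\beta})$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}.

\begin{remark}[The printed statement]\label{rem:literal}
Theorem~4.2 of~\cite{fsz} has the same hypothesis, but asserts the RMSE bound at that one instance for every policy. Read literally, this is false for any choice of instance: the policy that always plays $\mathbf{X}^*$ and outputs $\theta^*$ has zero regret and zero error there. Theorem~\ref{thm:lower} bounds the worst-case RMSE, which is the quantity that defines the Pareto frontier in~\cite{fsz}.
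\end{remark}

The same likelihood comparison shows that a policy can be this lucky only on a null set. The next statement is not needed for the frontier, but it recovers the original order of quantifiers.

\begin{proposition}[A Single Hard Instance]\label{prop:single}
For every policy $\pi$ and almost every $p\in[\frac14,\frac12]$,
\[
\limsup_{T\to\infty}\;\RMSE_T(\pi,\A_0,\theta_p)\sqrt{1+\Reg_T(\pi,\A_0,\theta_p)}>0 .
\]
Hence, for any countable class of policies, such as all computable ones, there is one instance on which each policy in the class with regret $\bO(T^{2\beta})$, $\beta\ge0$, has $\limsup_T T^{\beta}\,\RMSE_T>0$.
\end{proposition}

Appendix~\ref{app:extra} gives the proof. It also shows that $\limsup$ cannot be replaced by $\liminf$ on this family, and that prescribing the ridge estimator does not rescue the printed claim at $\theta_{1/4}$.

\section{Influence Contextual Bandit Framework}

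We recall the InfluenceCB algorithm of~\cite{fsz} and then state its guarantee. For a fixed $\lambda>0$, it maintains
\[
V_t=\lambda\mathbb{I}+\sum_{s\le t}\sum_{i\le k}X_{s,i}X_{s,i}^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s\le t}\sum_{i\le k}r_{s,i}X_{s,i},\qquad
U_t(X)=\sqrt{X^\top V_{t-1}^{-1}X}.
\]
We write $u_t=\max_{X\in\A}U_t(X)$ for the largest uncertainty in round $t$, and $w_t=\max_{X\in\mathbf{X}_t}U_t(X)$ for the largest uncertainty of a played arm.

\subsection{Uncertainty-guided Exploration}
The algorithm has parameters $\beta$ and $C>0$. If $u_t>Ct^{-\beta}$, it explores by playing the $k$ arms with the largest $U_t(X)$. In such a round, $w_t=u_t$.

\subsection{Reward-guided Exploitation}
In all other rounds, the algorithm follows a regret-minimizing subroutine $f$. Let $R^f_T$ be the expected regret of these rounds. The analysis in~\cite{fsz} takes $R_T^f\in\tO(\sqrt T)$ from the guarantee of the subroutine. We prove this bound for their choice of $f$, CombLinUCB~\cite{wen}, which uses all past observations and plays the $k$ arms of largest index $X^\top\hat\theta_{t-1}+\alpha U_t(X)$. The bound also holds for any algorithm with regret $\tO(\sqrt T)$ that is shown only its own rounds, since these form an initial segment of an ordinary run.

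Our bounds involve two quantities of order $\log T$:
\[
L=\lambda\|\theta^*\|_2^2+d\log\Big(1+\frac{kTc^2}{d\lambda}\Big),\qquad
W=\Big(1+\frac{c^2}{\lambda}\Big)L .
\]

\begin{theorem}[Achievability of the Pareto Frontier]\label{thm:upper}
For every instance, $\beta\in[\frac14,\frac12]$, $C>0$, $T\ge1$, and subroutine $f$,
\begin{align*}
\Reg_T(\mathrm{InfluenceCB},\A,\theta^*)&\le kWC^{-2}\,T^{2\beta}+R_T^f,\\
\RMSE_T(\mathrm{InfluenceCB},\A,\theta^*)&\le\sqrt{2L(W+C^2)}\;T^{-\beta}.
\end{align*}
Thus the regret is $\tO(T^{2\beta})$ and the RMSE is $\tO(T^{-\beta})$ whenever $R^f_T\in\tO(\sqrt T)$. For CombLinUCB with $\alpha\ge\sqrt{L+\log T}$, we have $R_T^f\le 2k\alpha\sqrt{WT}+k$.
\end{theorem}

The usual choice of $\alpha$, given by \cite[Theorem~2]{wen} with failure probability $1/(kT)$, meets this condition and has order $\sqrt{\log T}$. Replacing $\|\theta^*\|_2$ by $c'$ makes $\alpha$ and all the bounds uniform over $\mathcal{E}$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore match up to logarithms for each $\beta\in[\frac14,\frac12]$.

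\medskip\noindent\textbf{Proof Sketch.} Every policy satisfies $\sum_t w_t^2\le W$. An exploration round spends more than $C^2T^{-2\beta}$ of this budget, which bounds the number of such rounds. Some round after time $T/2$ spends at most $2W/T$. In that round, $u_t$ either equals $w_t$ or is below the threshold, and uncertainties never increase afterwards. Appendix~\ref{app:upper} has the full proof. \qed

\begin{remark}[Varying pools and thresholds]\label{rem:pools}
The experiments in~\cite{fsz} restrict round $t$ to a pool $\A_t\subseteq\A$ and use adaptive thresholds $C_t\in[C_{\min},C_{\max}]$. The analysis of varying pools is left open there. Our regret bound holds for arbitrary pools, against the best $k$ arms of each pool, with $C_{\min}$ in place of $C$. If each arm belongs to $\A_t$ with probability at least $\rho$ given the past, the RMSE is at most $\sqrt{2L(W+C_{\max}^2)/\rho}\;T^{-\beta}$ (Appendix~\ref{app:pools}).
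\end{remark}

\section{Conclusion and Future Work}
The frontier between regret and estimation error follows from one likelihood comparison and one budget on squared uncertainties. Both arguments hold at every finite horizon. Like~\cite{fsz}, we determine only the rates in $T$. The sharp logarithmic factors and the joint dependence on $d$ and $k$ are left for future work.

\appendix
\section{Omitted Proofs}
This section contains the complete proofs of the two theorems.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
An outcome consists of all selections, all rewards, and the estimate $\hat\theta_T$. Let $a$ and $b$ count the successes and failures on weak arms, and let $N=a+b$. Only these rewards have a conditional law that involves $p$. So under $\theta_p$, the outcome has density $\ell(p)=p^a(1-p)^b$ with respect to a measure $\mu$ that does not depend on $p$.

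For $p\in[\frac14,\frac12]$ and $0\le\delta\le\frac18$,
\[
\frac{\ell(p+\delta)}{\ell(p)}\cdot\frac{\ell(p-\delta)}{\ell(p)}
=\Big(1-\frac{\delta^2}{p^2}\Big)^{a}\Big(1-\frac{\delta^2}{(1-p)^2}\Big)^{b}
\ge 1-16\delta^2N .
\]
If two positive numbers have product at most $1$, the larger is at least their product. Hence
\begin{equation}\label{eq:like}
\max\{\ell(p+\delta),\,\ell(p-\delta)\}\ge(1-16\delta^2N)\,\ell(p).
\end{equation}

Take $p=\frac14$ and write $e(q)=\|\hat\theta_T-\theta_q\|_{\A_0}$. The triangle inequality gives $e(p)+e(p\pm\delta)\ge\kappa\delta$ for both signs. Using the sign that attains the maximum in~\eqref{eq:like}, we get, for every outcome,
\[
\sum_{q\in\{p-\delta,\,p,\,p+\delta\}}\ell(q)\,e(q)\ge\kappa\delta\,(1-16\delta^2N)\,\ell(p).
\]
Integrate against $\mu$. Under $\theta_{1/4}$, each play of a weak arm costs $\frac12$, so $\EE N=2R$. The three RMSEs therefore sum to at least $\kappa\delta(1-32\delta^2R)$. For $\delta=1/(8\sqrt{1+R})$ this is at least $\kappa\delta/2$, so one of them is at least $\kappa\delta/6$.
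\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $Z_t=(\hat\theta_t-\theta^*)^\top V_t(\hat\theta_t-\theta^*)$, so that $Z_0=\lambda\|\theta^*\|_2^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|X^\top(\hat\theta_t-\theta^*)|\le U_{t+1}(X)\sqrt{Z_t}.
\end{equation}

\begin{lemma}\label{lem:det}
Under any selection rule, $\sum_{t=1}^Tw_t^2\le W$, and $\EE e^{Z_t}\le e^L$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Let $D_t=\det(V_t/\lambda)$. Since $\operatorname{tr}V_t\le d\lambda+kTc^2$, the AM--GM inequality for the eigenvalues gives $\log D_t\le L-Z_0$. Each played arm satisfies $V_t\succeq V_{t-1}+XX^\top$, so $D_t\ge(1+w_t^2)D_{t-1}$. As $w_t^2\le c^2/\lambda$,
\[
w_t^2\le(1+w_t^2)\log(1+w_t^2)\le(1+c^2/\lambda)\log(D_t/D_{t-1}).
\]
Summing over $t$ proves the first claim.

For the second, reveal the rewards one at a time. Let $V$, $\Delta=\hat\theta-\theta^*$, and $Z=\Delta^\top V\Delta$ be the current values. Let the next arm be $X$, with reward $X^\top\theta^*+\eta$, and put
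\[
V'=V+XX^\top,\qquad y=X^\top\Delta,\qquad g=X^\top (V')^{-1}X=1-\frac{\det V}{\det V'}\in[0,1).
\]
The updated error is $\Delta'=\Delta+(\eta-y)(V')^{-1}X$, so
\[
Z'=Z+y^2+2y(\eta-y)+g(\eta-y)^2=Z+g\eta^2+(1-g)(2y\eta-y^2).
\]
Condition on everything before this reward. Hoeffding's lemma gives $\EE e^{2(1-g)y\eta}\le e^{(1-g)^2y^2/2}\le e^{(1-g)y^2}$. Since $\eta^2\le1$,
\[
\EE e^{Z'}\le e^{Z+g}\le\frac{e^Z}{1-g}=e^Z\,\frac{\det V'}{\det V}.
\]
Thus $e^Z/\det V$ is a supermartingale, and $\EE[e^{Z_t}/D_t]\le e^{Z_0}$. The claim follows from $D_t\le e^{L-Z_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Regret.} An exploration round has $w_t=u_t>CT^{-\beta}$. By Lemma~\ref{lem:det}, there are at most $WC^{-2}T^{2\beta}$ such rounds, and each costs at most $k$.

\emph{RMSE.} In every round, either $u_t=w_t$ or $u_t\le Ct^{-\beta}$. By Lemma~\ref{lem:det}, some $t\in(T/2,T]$ has $w_t^2\le2W/T$. Since $V_T\succeq V_{t-1}$ and $2\beta\le1$,
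\[
u_{T+1}^2\le u_t^2\le w_t^2+C^2t^{-2\beta}\le2(W+C^2)\,T^{-2\beta}.
\]
By~\eqref{eq:cs}, $\|\hat\theta_T-\theta^*\|_\A\le u_{T+1}\sqrt{Z_T}$. Lemma~\ref{lem:det} and Jensen's inequality give $\EE\sqrt{Z_T}\le\sqrt L$, which proves the bound.

\emph{CombLinUCB.} If $Z_{t-1}\le\alpha^2$, then by~\eqref{eq:cs} the index of each arm exceeds its mean by an amount in $[0,2\alpha U_t(X)]$. In an exploitation round, the total index of $\mathbf{X}_t$ is at least that of $\mathbf{X}^*$, so the round costs at most $2k\alpha w_t$. By Markov's inequality, $\PP(Z_{t-1}>\alpha^2)\le e^{L-\alpha^2}\le1/T$. Summing over rounds and using Cauchy--Schwarz,
\[
R^f_T\le2k\alpha\,\EE\sum_{t=1}^Tw_t+k\le2k\alpha\sqrt{WT}+k.\qedhere
\]
\end{proof}

\section{Additional Results}\label{app:extra}
Neither theorem depends on this section.

\subsection{Proof of Proposition~\ref{prop:single}}

\begin{proof}
Use the notation of Appendix~\ref{app:lower}, let $I=[\frac14,\frac12]$, and fix $T$ and $\varepsilon>0$. For $p\in I$ and $0\le\delta\le1/(8\sqrt{1+N})$, inequality~\eqref{eq:like} gives $\ell(p+\delta)+\ell(p-\delta)\ge\ell(p)/2$. Integrating over these $\delta$,
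\[
\ell(p)\le16\sqrt{1+N}\int_0^1\ell(q)\,dq .
\]
Let $G_p$ be the event $e(p)\sqrt{1+N}\le\varepsilon$. For a given outcome, the set of $p$ for which $G_p$ holds has diameter at most $2\varepsilon/(\kappa\sqrt{1+N})$. Writing $\PP_p$ for the law under $\theta_p$, Fubini's theorem gives
\[
\int_I\PP_p(G_p)\,dp\le\frac{32\varepsilon}{\kappa}\int_0^1\!\!\int\ell(q)\,d\mu\,dq=\frac{32\varepsilon}{\kappa}.
\]

Let $\Phi_T(p)$ be the product in the proposition. For $p\in I$, a weak play costs at least $\frac14$, so $\EE N\le4\,\Reg_T$. By Markov's inequality, the bounds $e(p)\le4\,\RMSE_T$ and $1+N\le16(1+\Reg_T)$ hold together with probability at least $\frac12$. Thus $\Phi_T(p)\le\varepsilon/16$ implies $\PP_p(G_p)\ge\frac12$, and the set of such $p\in I$ has measure at most $64\varepsilon/\kappa$. By Fatou's lemma, the same bound holds for $\{p\in I:\Phi_T(p)\to0\}$. As $\varepsilon$ is arbitrary, this set is null. The last claim follows because a countable union of null sets is null.
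\end{proof}

\subsection{Limits of Single-Instance Lower Bounds}

\emph{The $\limsup$ is necessary.} Always play the first $k$ arms, and output $\theta_{q_T}$ with $q_T=T/2^{\lfloor\log_2T\rfloor}-1$. As $T$ runs through $[2^j,2^{j+1})$, the value $q_T$ runs through the multiples of $2^{-j}$ in $[0,1)$. For every $p\in[\frac14,\frac12]$, this computable policy has zero regret, and its RMSE is at most $2/T$ for infinitely many $T$.

\medskip\noindent\emph{Prescribing the ridge estimator does not help at $\theta_{1/4}$.} Let $k=1$, $M=d=2$, $m=\lceil T^{1/3}\rceil$, and $n=\lceil\sqrt T\rceil$, with $T$ large. Let $Y_j$ be the number of successes in the first $j$ plays of the weak arm, minus $j/4$. Play the weak arm until the first time $\tau\ge m$ at which $|Y_\tau|\le1$ or $\tau=n$, and then play the other arm. The walk keeps its sign between times $m$ and $\tau$, so optional stopping gives $\EE|Y_\tau|=\EE|Y_m|\le\sqrt m$. The ridge error on the weak arm is
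\[
\frac{|Y_\tau-\lambda/4|}{\tau+\lambda}\le\frac{1+\lambda}{m}+\frac{|Y_\tau|}{n},
\]
which has mean $\bO(T^{-1/3})$. The other arm is played $T-\tau\ge T/2$ times, a number independent of its rewards, so its mean error is $\bO(T^{-1/2})$. The regret is $\bO(\sqrt T)$, yet the RMSE is $o(T^{-1/4})$.

\subsection{Proof of Remark~\ref{rem:pools}}\label{app:pools}

\begin{proof}
With varying pools, the algorithm uses $u_t=\max_{X\in\A_t}U_t(X)$ and selects from $\A_t$. Lemma~\ref{lem:det} and the two regret arguments never use $\A_t=\A$. For the RMSE, let $\bar u_t=\max_{X\in\A}U_t(X)$. An arm attaining this maximum is determined by the past, so it is offered with probability at least $\rho$. Hence
\[
\rho\,\EE\bar u_{T+1}^2\le\rho\,\EE\bar u_t^2\le\EE u_t^2\le\EE w_t^2+C_{\max}^2t^{-2\beta}.
\]
Averaging over $t\in(T/2,T]$ bounds the left side by $2(W+C_{\max}^2)T^{-2\beta}$. By~\eqref{eq:cs} and Cauchy--Schwarz, the RMSE is at most $(\EE\bar u_{T+1}^2\cdot\EE Z_T)^{1/2}$, and $\EE Z_T\le L$.
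\end{proof}

\end{document}
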